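# Giving Every Robot Its Share: Optimal Online Exploration in Linear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear matching bandit, each of $K$ robots is learned only from the humans assigned to it. We ask whether the matchings can be chosen online so that every robot is learned, in every direction and at every time, as if it had worked with a $1/K$ share of every human. For features of norm at most $L$ and ridge parameter $\lambda$, the best fraction of this share that can be guaranteed is asymptotically $\lambda/(\lambda+L^2)$. A randomized algorithm, `ShareMatch`, attains it whenever the share carried by a single round is inverse-polylogarithmically small. No algorithm can do better, even with knowledge of the future. Uniformly random matching and all deterministic online rules lose a logarithmic factor. As a consequence, we determine the sharp worst-case length of the exploration phase of explore-then-commit.

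## 1 Introduction

A system that pairs human operators with robots must find out what each robot is good at. Guo, Yang and Shi (2026) model this as a linear matching bandit. In each round, $M$ humans with known features in $\mathbb R^d$ are assigned to distinct robots from a pool of $K$. What has been learned about robot $k$ is recorded in its design matrix $V_k$, which shapes its confidence ellipsoid. Their analysis of `LinMatch` does not guarantee that any particular $V_k$ becomes well conditioned, and they choose the exploration length of their explore-then-commit (ETC) baseline by trial. We ask the underlying design question: *how much information can a matching rule guarantee to all robots at once?*

There are two challenges. First, the robots compete. A human who would fill a gap in one robot's data may be needed by many others, and samples cannot be shared or reweighted. Second, the humans change from round to round, so the learner does not know which directions will later be scarce.

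We address both through one quantity, the inverse of a robot's surplus over its target. With suitable assignment probabilities, this matrix is a supermartingale. The demand of all robots for any future human therefore stays within capacity, and so does the demand of any robot in any future round.

**Major Contributions.**

- **An Online Algorithm for Sharing Information.** `ShareMatch` runs in polynomial time and gives every robot a fraction $(1-\varepsilon)\lambda/(\lambda+L^2)$ of its share, in the semidefinite order and at all times (Theorem 1). For the choice $\lambda=L^2$ suggested by the analysis of `LinMatch`, the limiting fraction is one half.
- **Matching Limits.** The constant is optimal even offline (Theorem 2). Randomization is necessary, and our condition on single rounds is necessary up to the power of the logarithm (Theorem 3).

## 2 Related Work

Table 1 compares the guarantees. We know of no earlier study of this question for matching bandits.

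| Rule | Worst-case fraction of the share | Source |
|---|---|---|
| Uniformly random matching | at least $\lambda/(\lambda+L^2\log(dK/\delta))$ | method of Tropp (2012) |
| Deterministic online | $O(\lambda/(L^2\log d))$ | Theorem 3 |
| Any rule, even offline | at most $\lambda/(\lambda+L^2)+o(1)$ | Theorem 2 |
| `ShareMatch` | at least $(1-\varepsilon)\lambda/(\lambda+L^2)$ | Theorem 1 |

*Table 1: Here $\delta$ is the failure probability. The theorems state the parameter ranges.*

**Spectral Partitions.** For $M=1$, the task is to partition a stream of vectors into $K$ parts. Suppose the outer products sum to $K\tau L^2I$. Marcus, Spielman and Srivastava (2015) proved that some partition has all eigenvalues of all parts at most $L^2(\sqrt\tau+1)^2$. Their theorem is offline and has no matching constraint. For polylogarithmically many parts or more, we asymptotically attain the opposite edge $L^2(\sqrt\tau-1)^2$ online, and we allow matching constraints. Bollen and Draisma (2015) study our constraint with $M=K=d$, but ask only for linear independence.

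**Barrier Sampling.** The barrier method is due to Batson, Spielman and Srivastava (2012). Randomized versions appear in Lee and Sun (2015) and Dolbeault and Chkifa (2023). The closest precursor is the online sampler of Cohen, Musco and Pachocki (2016). From it we take the idea of moving a matrix-valued barrier with the stream and controlling an inverse in expectation. These methods, like the online sparsifier of Goranci et al. (2026), produce one reweighted sample. We need $K$ disjoint unweighted samples that respect hard capacities. The new step is to cap the inverses and prove that the cap costs almost nothing.

**Rounding and Cup Games.** Our rounding adapts the sequential rule for online edge coloring of Blikstad et al. (2024). Theorem 3 adapts the logarithmic and doubly logarithmic lower bounds for cup games; see Bender, Farach-Colton and Kuszmaul (2019).

## 3 Problem Setting

We use the model of Guo et al. (2026). There are $K$ robots, $M\le K$ humans per round, and $T$ rounds. An oblivious adversary fixes features $X_{m,t}\in\mathbb R^d$. In round $t$, the learner sees $X_{1,t},\dots,X_{M,t}$ and chooses an injection $A_t:[M]\to[K]$. Team $m$ returns $X_{m,t}^\top\theta^*_{A_t(m)}$ plus independent $\sigma$-sub-Gaussian noise.

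After round $t$, the design matrix of robot $k$ is
$$V_{k,t}=\lambda I+\sum_{s\le t}\ \sum_{m:A_s(m)=k}X_{m,s}X_{m,s}^\top .$$
One robot's share of round $t$, and its cumulative share, are
$$F_t=\frac1K\sum_{m=1}^MX_{m,t}X_{m,t}^\top,\qquad G_t=\sum_{s\le t}F_s .$$
Under every rule, the average of $V_{k,t}$ over the robots is $\lambda I+G_t$. We study the *share ratio*
$$\varrho=\sup\{c:\ V_{k,t}\succeq cG_t\ \text{ for all }k\in[K],\ t\in[T]\},$$
and we write $\gamma=\lambda/(\lambda+L^2)$.

**Assumption 1.** For all $m,t$, we have $\|X_{m,t}\|\le L$ and $\|F_t\|\le\eta L^2$, where $\eta\ge1/K$.

The bound on $F_t$ always holds with $\eta=M/K$. It holds with $\eta=M/(dK)$ if the rounds are *isotropic*, meaning $\sum_mX_{m,t}X_{m,t}^\top=(M/d)L^2I$. Thus $\eta$ is small when robots are plentiful, or when each round is spread over many directions.

## 4 ShareMatch Algorithm

Dividing the features by $L$ and $\lambda$ by $L^2$, we assume $L=1$. For $\varepsilon,\delta\in(0,1)$, set
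$$\ell=\log\frac{4dKT}{\delta},\quad \alpha=\frac\varepsilon8,\quad B=\frac{\ell}{\alpha^2\lambda},\quad h=(1-3\alpha)\gamma,\quad g=(1-3\alpha)h .$$

**Algorithm 1 (`ShareMatch`).** Set $W_{k,0}=\lambda I$ for all $k$. In round $t$:

1. *Move the barriers.* Form $U_{k,t}$ from $W_{k,t-1}-gF_t$ by raising each eigenvalue below $1/B$ to $1/B$. Set $Q_{k,t}=U_{k,t}^{-1}$.
2. *Compute demands.* Set $p_{mk}=\frac hK\left(1+X_{m,t}^\top Q_{k,t}X_{m,t}\right)$.
3. *Round.* Let the humans claim robots as in Section 4.2.
4. *Update.* If human $m$ claims robot $k$, set $W_{k,t}=U_{k,t}+X_{m,t}X_{m,t}^\top$. For an unclaimed robot, set $W_{k,t}=U_{k,t}$.
5. *Match.* Play the claimed pairs, and assign the remaining humans to distinct unclaimed robots arbitrarily.

The algorithm *fails* if a row or column sum of $p$ exceeds $1-\alpha$, or if the rounding overflows. After a failure it plays arbitrarily. A round costs $O(MKd^2)$ operations and $K$ eigendecompositions. Rewards are not used.

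### 4.1 Tracking Each Robot's Surplus

The matrix $W_{k,t}$ tracks the surplus of robot $k$ over the target $gG_t$. Step 1 adds to it the fictitious information
$$E_{k,t}=U_{k,t}-(W_{k,t-1}-gF_t)\succeq0 .$$
We call $D_{k,t}=\sum_{s\le t}E_{k,s}$ the robot's *debt*.

Put $\Delta_{k,t}=Q_{k,t}-W_{k,t}^{-1}$. This is zero if robot $k$ is unclaimed. If it is claimed by a human with feature $x$, the Sherman–Morrison formula gives
$$\Delta_{k,t}=\frac{Q_{k,t}xx^\top Q_{k,t}}{1+x^\top Q_{k,t}x}.$$
In either case, $\Delta_{k,t}$ has rank at most one and $0\preceq\Delta_{k,t}\preceq Q_{k,t}\preceq BI$. The demands are chosen to cancel the denominator. When the claims have marginals $p$,
$$\mathbb E[\Delta_{k,t}\mid\text{past}]=h\,Q_{k,t}F_tQ_{k,t}.\tag{1}$$

### 4.2 Rounding Demands to a Matching

Let $q_{mk}=p_{mk}/(1-\sum_{j<m}p_{jk})$. Process the humans in order, and let $\Phi_m$ be the set of robots still unclaimed at the turn of human $m$.

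- If $\sum_{k\in\Phi_m}q_{mk}\le1$, human $m$ claims at most one robot, choosing $k\in\Phi_m$ with probability $q_{mk}$.
- Otherwise the rounding *overflows*. For the analysis only, human $m$ then claims each $k\in\Phi_m$ independently with probability $q_{mk}$.

## 5 Theoretical Results

We first state the guarantee and then its limits. The theorems are proved in the Appendix.

### 5.1 Achievable Share

**Theorem 1.** *Let $\lambda>0$ and $\varepsilon,\delta\in(0,1)$. Suppose Assumption 1 holds with*
$$\eta\le\frac{\varepsilon^5}{8^6\log^2(4dKT/\delta)}.\tag{2}$$
*With probability at least $1-\delta$, `ShareMatch` satisfies*
$$V_{k,t}\succeq(1-\varepsilon)\frac{\lambda}{\lambda+L^2}\,G_t\qquad\text{for all }k\in[K],\ t\in[T].$$

In particular, only the norm bound on the features is needed once $K/M$ is polylogarithmically large.

The difficulty is that an uncapped inverse surplus has heavy tails, so the demands need not concentrate. The cap $B$ restores concentration but creates debt. The next lemma controls the inverse and the debt by the same process,
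$$N_{k,t}=\sum_{s\le t}\left(gQ_{k,s}F_sQ_{k,s}-\Delta_{k,s}\right).$$
By (1), this process has nonpositive drift.

**Lemma 1.** *For every robot and every completed round,*
$$Q_{k,t}+B^2E_{k,t}\preceq W_{k,t-1}^{-1}+gQ_{k,t}F_tQ_{k,t},\tag{3}$$
$$W_{k,t}^{-1}+B^2D_{k,t}\preceq\lambda^{-1}I+N_{k,t}.\tag{4}$$
*Inequality (3) holds as soon as Step 1 of round $t$ is done.*

*Proof.* Write $W=W_{k,t-1}\succ0$ and drop the other indices. Expanding $(W^{-1}-Q)W(W^{-1}-Q)\succeq0$ gives $W^{-1}\succeq2Q-QWQ$. The range of $E$ lies in the eigenspace where $Q$ equals $B$, so $QEQ=B^2E$. Substituting $W=Q^{-1}-E+gF$ gives (3). Subtracting $\Delta_{k,t}$ from both sides and summing over rounds gives (4). ∎

We will show that $N_{k,t}\preceq(B\ell/\alpha)I$ with high probability. The debt in (4) is multiplied by $B^2$, so a large cap makes it negligible.

### 5.2 Limits on the Share

**Theorem 2.** *Fix $\tau>1$ and $\varepsilon\in(0,1)$. Let $d,K\to\infty$ with $\log K=o(d)$, let $M\le K$, and put $T=\lceil\tau dK/M\rceil$. Eventually there is a feature sequence satisfying Assumption 1 with $\eta=2/d+8/K$, for which $G_T\succeq(\tau-\varepsilon)L^2I$ and every sequence of matchings leaves some robot $k$ with*
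$$\lambda_{\min}(V_{k,T}-\lambda I)\le L^2\left((\sqrt\tau-1)^2+\varepsilon\right).$$

Take $\sqrt\tau=1+\lambda/L^2$. Then $\lambda+L^2(\sqrt\tau-1)^2=\gamma\tau L^2$, so every rule has
$$\varrho\le\frac{\gamma\tau+\varepsilon}{\tau-\varepsilon}.$$
For $K=d$ and fixed $\delta$, for example, these instances eventually satisfy (2). Hence $\gamma$ is the optimal constant, and knowing the future does not improve it.

The next theorem shows that the remaining hypotheses cannot be dropped.

**Theorem 3.** *Let $M=K$, let $r$ be a multiple of $4$ that divides $K$, and let $J\ge1$ be an integer. In each case below there is a fixed sequence of at most $d$ rounds, satisfying Assumption 1 with $\eta=1/r$, on which $\varrho\le4\lambda/(JL^2)$ with probability at least $1/2$.*

*(a) The rule is online and deterministic, rewards are noiseless, and $r2^J\le d$.*

*(b) The rule is online and possibly randomized, and $r2^J\le\frac12\log_2d$.*

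Part (a) covers `LinMatch` with deterministic tie-breaking. With $K=d$ and $r=\sqrt d$, it gives a loss of order $\log d$ on instances where Theorem 1 applies.

For part (b), take $\lambda=L^2$ and $M=K$, with $K$ and $T$ polynomial in $d$. A constant share is attainable when $\eta\le c/\log^2d$. It is unattainable when $\eta\log d\to\infty$.

Uniformly random matching also loses a logarithm. Let $M=K=d$, and present $Le_1,\dots,Le_d$ in each round. By the coupon collector bound, with probability tending to one, robot 1 still misses a coordinate after $\lfloor\frac12d\log d\rfloor$ rounds. Thus $\varrho\le(2+o(1))\lambda/(L^2\log d)$.

## 6 Consequences for Explore-then-Commit (ETC)

**Corollary 1.** *Suppose the hypotheses of Theorem 1 hold and $(1-\varepsilon)G_T\succeq(1+\sqrt\kappa)^2L^2I$ for some $\kappa>0$. Run `ShareMatch` with $\lambda=\sqrt\kappa L^2$. With probability at least $1-\delta$, every robot has $V_{k,T}-\lambda I\succeq\kappa L^2I$.*

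*Proof.* Apply Theorem 1 and the identity $\frac{\sqrt\kappa}{1+\sqrt\kappa}(1+\sqrt\kappa)^2-\sqrt\kappa=\kappa$. ∎

The matchings are independent of the noise. Given such matchings, each robot's least-squares estimate therefore has variance at most $\sigma^2/(\kappa L^2)$ in every unit direction. For isotropic rounds, this takes
$$T=\left\lceil\frac{(1+\sqrt\kappa)^2}{1-\varepsilon}\cdot\frac{dK}M\right\rceil$$
rounds. By Theorem 2, the threshold $(1+\sqrt\kappa)^2$ in Corollary 1 cannot be lowered. As $\kappa,\varepsilon\to0$, the length approaches $dK/M$, the number of rounds needed merely to collect $d$ samples per robot.

The theorem also bounds the loss after commitment. Let $\hat\theta_k$ be the ridge estimates, let $\rho=\max_k\|\hat\theta_k-\theta_k^*\|_{V_{k,T}}$, and suppose $G_T$ is invertible. On the event in Theorem 1, the matching that is optimal for the estimates loses at most
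$$\frac{2\rho}{\sqrt{(1-\varepsilon)\gamma}}\sum_{m=1}^M\|x_m\|_{G_T^{-1}}$$
on any later group of humans $x_1,\dots,x_M$. Indeed, by Cauchy–Schwarz, the value of every matching is misestimated by at most half this amount.

## 7 Conclusion

When no single round carries too much information, an online matching can give every robot nearly a fraction $\lambda/(\lambda+L^2)$ of its share, and no larger fraction can be guaranteed. Gaussian features are a worst case for an optimal learner.

The result concerns exploration and does not improve the regret rate of `LinMatch`. It is asymptotic, and the constants in (2) are not tuned for small teams. The exact threshold for $\eta$, between $1/\log^2d$ and $1/\log d$, remains open.

# Appendix

## A Summary of Major Notation

| Notation | Description |
|---|---|
| $F_t,\ G_t$ | Share of one round; cumulative share |
| $\varrho,\ \gamma$ | Share ratio; the constant $\lambda/(\lambda+L^2)$ |
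| $W_{k,t},\ Q_{k,t}$ | Surplus; capped inverse surplus |
| $\Delta_{k,t},\ D_{k,t}$ | Decrease of the inverse; debt |
| $N_{k,t}$ | Process controlling the inverse and the debt |
| $B,\ h,\ g$ | Cap; demand scale; barrier speed |

## B Technical Lemmas

**Lemma 2** (Tropp, 2012, Corollary 3.3). *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$,*
$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp\left(H+\log\mathbb Ee^Y\right).$$

**Lemma 3.** *Let $0<\alpha\le1/8$, and let $p\in[0,\beta]^{M\times K}$ have row and column sums at most $1-\alpha$. Let $I_{mk}$ indicate that human $m$ claims robot $k$ in Section 4.2. Then:*

*(a) Each robot is claimed at most once, and $\mathbb EI_{mk}=p_{mk}$.*

*(b) The probability of an overflow is at most $Me^{-\alpha^3/(4\beta)}$.*

*(c) For every $b\in[0,1]^{M\times K}$,*
$$\mathbb E\exp\Big(-\alpha\sum_{m,k}b_{mk}I_{mk}\Big)\le\exp\Big(-\alpha(1-3\alpha)\sum_{m,k}b_{mk}p_{mk}\Big).$$

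*Proof.* Note that $q_{mk}\le\min(1,\beta/\alpha)$. Let $f_{mk}=\mathbf 1\{k\in\Phi_m\}$. With or without overflow, human $m$ claims an unclaimed robot $k$ with conditional probability $q_{mk}$. Therefore
$$\mathbb Ef_{mk}=\prod_{j<m}(1-q_{jk})=1-\sum_{j<m}p_{jk},$$
which gives (a).

Next, for reals $c_{mk}$ that are all nonnegative or all nonpositive, we claim
$$\mathbb E\exp\Big(\sum_{m,k}c_{mk}f_{mk}\Big)\le\prod_k\mathbb E\exp\Big(\sum_mc_{mk}f_{mk}\Big).\tag{5}$$
Define $u_{M+1,k}=1$ and $u_{mk}=e^{c_{mk}}\big(q_{mk}+(1-q_{mk})u_{m+1,k}\big)$. The right side of (5) equals $\prod_ku_{1k}$. We show by backward induction that, given the past at turn $m$, the expectation of $\exp(\sum_{j\ge m}\sum_kc_{jk}f_{jk})$ is at most $\prod_{k\in\Phi_m}u_{mk}$.

Put $z_k=1/u_{m+1,k}-1$. These numbers exceed $-1$ and share a sign. After division by $\prod_{k\in\Phi_m}e^{c_{mk}}u_{m+1,k}$, the induction step reduces to
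$$\mathbb E\Big[\prod_{k\in\Phi_m}(1+z_kI_{mk})\,\Big|\,\text{past}\Big]\le\prod_{k\in\Phi_m}(1+z_kq_{mk}).$$
In an overflow this is an equality. Otherwise the left side is $1+\sum_{k\in\Phi_m}z_kq_{mk}$, and the Weierstrass product inequality applies. This proves (5).

For (b), fix $m$. The sum $Y=\sum_kq_{mk}f_{mk}$ has mean at most $1-\alpha$. Let $s=\alpha^2/(2\beta)$, so that $sq_{mk}\le\alpha/2$. Since $e^y\le1+(1+\alpha/2)y$ on $[0,\alpha/2]$, inequality (5) gives
$$\mathbb P(Y>1)\le\exp\big(s[(1+\alpha/2)(1-\alpha)-1]\big)\le e^{-\alpha^3/(4\beta)}.$$
A union bound over $m$ proves (b).

For (c), put
$$Z=\sum_{m,k}b_{mk}I_{mk},\qquad P_k=\sum_mb_{mk}q_{mk}f_{mk},\qquad P=\sum_kP_k,\qquad v=1-e^{-2\alpha}.$$
Then $\mathbb EP=\sum_{m,k} b_{mk}p_{mk}$. Since $e^{-2\alpha y}\le1-vy$ on $[0,1]$, both kinds of turn satisfy
$$\mathbb E\big[e^{-2\alpha\sum_kb_{mk}I_{mk}}\mid\text{past}\big]\le e^{-v\sum_kb_{mk}q_{mk}f_{mk}}.$$
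Hence $\mathbb Ee^{-2\alpha Z+vP}\le1$.

Given $f_{mk}=1$, the expectation of $\sum_{j\ge m}q_{jk}f_{jk}$ is the probability that $k$ is eventually claimed, which is at most one. Expanding the square therefore gives $\mathbb EP_k^2\le2\mathbb EP_k$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and then (5), we obtain
$$\mathbb Ee^{-vP}\le e^{-v(1-v)\mathbb EP}.$$
By Cauchy–Schwarz, $\mathbb Ee^{-\alpha Z}\le e^{-v(1-v)\mathbb EP/2}$. Finally,
$$v(1-v)/2\ge\alpha(1-\alpha)(1-2\alpha)\ge\alpha(1-3\alpha).\qquad∎$$

## C Missing Technical Proofs

### C.1 Proof of Theorem 1

Take $L=1$. Condition (2) says that $\eta\le\alpha^5/(8\ell^2)$. Since $\gamma B\le\ell/\alpha^2$ and $\ell\ge1$, we have
$$\gamma\eta B\le\alpha,\qquad\frac{\gamma\eta B\ell}{\alpha}\le\alpha,\qquad p_{mk}\le\gamma\eta(1+B)\le\frac{\alpha^3}{4\ell}.\tag{6}$$

We analyze an auxiliary process that continues through overflows, using the independent claims of Section 4.2. It halts before the rounding if a row or column sum of $p$ exceeds $1-\alpha$. If this happens in round $t$, we freeze each $N_k$ at $N_{k,t-1}$. Lemma 3 and (1) apply in every completed round. If the process neither halts nor overflows, it coincides with `ShareMatch`.

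**Step 1: a matrix bound.** We have $0\preceq\Delta_{k,t}/B\preceq I$, and $\log A\preceq A-I$ for $A\succ0$. Convexity of the scalar exponential and (1) give
$$\log\mathbb E\big[e^{-\alpha\Delta_{k,t}/B}\mid\text{past}\big]\preceq-\frac{1-e^{-\alpha}}B\,hQ_{k,t}F_tQ_{k,t}\preceq-\frac\alpha B\,gQ_{k,t}F_tQ_{k,t}.$$
By Lemma 2 and monotonicity of the trace exponential, $\operatorname{tr}\exp(\alpha N_{k,t}/B)$ is a supermartingale starting at $d$. For each $(k,t)$, except with probability $de^{-\ell}$,
$$N_{k,t}\preceq(B\ell/\alpha)I.\tag{7}$$

**Step 2: bounds in the directions of future humans.** Let $H_1,\dots,H_K$ be deterministic matrices with $0\preceq H_k\preceq\eta I$. Every possible value of $\operatorname{tr}(\Delta_{k,s}H_k)/(\eta B)$ lies in $[0,1]$, because $\Delta_{k,s}$ has rank at most one. Apply Lemma 3(c) in round $s$, with $b_{mk}$ equal to this value when $m$ claims $k$. Together with (1), this shows that
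$$\exp\Big(\frac{\alpha}{\eta B}\sum_k\operatorname{tr}(N_{k,s}H_k)\Big)$$
is a supermartingale in $s$. For each $t$, except with probability $e^{-\ell}$,
$$\sum_k\operatorname{tr}(N_{k,t-1}H_k)\le\eta B\ell/\alpha.\tag{8}$$

For each $t$, we use $K+M$ families of matrices:

- for robot $j$, take $H_j=F_t$ and $H_k=0$ for $k\ne j$;
- for human $m$, take $H_k=X_{m,t}X_{m,t}^\top/K$ for all $k$.

These are deterministic because the adversary is oblivious. Each family satisfies $H_k\preceq\eta I$ and $\sum_k\operatorname{tr}H_k\le1$.

By (6) and Lemma 3(b), a round overflows with probability at most $Me^{-\ell}$. The total probability of an overflow, or of a violation of (7) or (8), is at most
$$(dK+K+2M)Te^{-\ell}\le\delta.$$
From now on, suppose that none of these events occurs.

**Step 3: the process never halts.** Suppose it reaches round $t$. By (6),
$$gQ_{k,t}F_tQ_{k,t}\preceq\gamma\eta B\,Q_{k,t}\preceq\alpha Q_{k,t}.$$
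Inequality (3), followed by (4) for round $t-1$, yields
$$(1-\alpha)Q_{k,t}\preceq W_{k,t-1}^{-1}\preceq\lambda^{-1}I+N_{k,t-1}.$$
Each row or column sum of $p$ is at most $h\big(1+\sum_k\operatorname{tr}(Q_{k,t}H_k)\big)$ for the corresponding family in Step 2. By (8), (6) and $\gamma(1+1/\lambda)=1$, this is at most
$$\frac{(1-3\alpha)\gamma}{1-\alpha}\Big(1+\frac1\lambda+\frac{\eta B\ell}\alpha\Big)\le\frac{(1-3\alpha)(1+\alpha)}{1-\alpha}\le1-\alpha.$$
So round $t$ is completed.

**Step 4: the debt is small.** By (4) and (7),
$$D_{k,t}\preceq\Big(\frac1{\lambda B^2}+\frac{\ell}{\alpha B}\Big)I=\Big(\frac{\alpha^4}{\ell^2}+\alpha\Big)\lambda I\preceq2\alpha V_{k,t}.$$
Unrolling the updates, and noting that the extra assignments in Step 5 of the algorithm only increase $V_{k,t}$, gives
$$0\prec W_{k,t}\preceq V_{k,t}-gG_t+D_{k,t}.$$
Therefore
$$V_{k,t}\succeq\frac{(1-3\alpha)^2}{1+2\alpha}\gamma G_t\succeq(1-8\alpha)\gamma G_t=(1-\varepsilon)\gamma G_t.\qquad∎$$

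### C.2 Proof of Theorem 2

Take $L=1$, and fix $\zeta>0$ with $\tau/(1+\zeta)^2>\tau-\varepsilon$. Let
$$X_{m,t}=\frac{Z_{m,t}}{(1+\zeta)\sqrt d},$$
where the $Z_{m,t}$ are independent standard Gaussian vectors. Their number satisfies $\tau dK\le MT\le(\tau d+1)K=e^{o(d)}$.

For an $a\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt a+2\sqrt d$ with probability at most $e^{-d/2}$. If $a\ge d$, the smallest is below $\sqrt a-2\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). Also $\mathbb P(\|X_{m,t}\|>1)\le e^{-\zeta^2d/2}$. With probability tending to one, all features thus have norm at most one, and
$$\max_t\|F_t\|\le\frac{2M+8d}{dK}\le\eta,\qquad G_T\succeq\frac{(\sqrt\tau-2/\sqrt K)^2}{(1+\zeta)^2}I\succeq(\tau-\varepsilon)I.$$

Put $n=\lfloor\tau d\rfloor+1$ and $b=\sqrt{(\sqrt\tau-1)^2+\varepsilon}$. For an $n\times d$ matrix $Z$ with singular values $s_i(Z)$, define
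$$\Psi(Z)=\sum_{i=1}^d\Big(b-\frac{s_i(Z)}{\sqrt d}\Big)_+ .$$
For Gaussian $Z$, the empirical law of the numbers $s_i(Z)/\sqrt d$ converges to a law with positive density on $(\sqrt\tau-1,\sqrt\tau+1)$ (Marchenko and Pastur, 1967). Since $b>\sqrt\tau-1$, we eventually have $\mathbb E\Psi\ge cd$ for some $c=c(\tau,\varepsilon)>0$.

We now use the concentration argument of Guionnet and Zeitouni (2000). Mirsky's inequality states that
$$\sum_i(s_i(Z)-s_i(Z'))^2\le\|Z-Z'\|_F^2.$$
With Cauchy–Schwarz, it shows that $\Psi$ is $1$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\mathbb P(\Psi=0)\le e^{-c^2d^2/2}$.

There are at most $(2eK)^n=e^{o(d^2)}$ sets of $n$ humans. With probability tending to one, every such set has $\Psi>0$, so its sum of outer products $\sum XX^\top$ has an eigenvalue below $b^2$. Fix a realization with all these properties. Under any matchings, some robot receives at most $n$ humans. Enlarging its set to size $n$ can only increase the smallest eigenvalue, which proves the claim. ∎

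### C.3 Proof of Theorem 3

To *present* a block of $r$ coordinates, play one round with $K/r$ copies of $Le_i$ for each $i$ in the block. Such a round satisfies Assumption 1 with $\eta=1/r$.

A *game* uses nested coordinate sets $C_0\supset\dots\supset C_J$ of sizes $n_j=r2^{J-j}$. In phase $j=0,\dots,J-1$, split $C_j$ into blocks of size $r$ in increasing order, and present each block $r/4$ times. The phase lasts $n_j/4$ rounds, so robot 1 receives at most $n_j/4$ of these coordinates. Each coordinate of $C_j$ gains share $L^2/4$. The whole game lasts at most $n_0/2$ rounds.

The adversary *wins* if, for every $j$, the set $C_{j+1}$ avoids the coordinates received by robot 1 in phase $j$. Then each $i\in C_J$ has $(V_{1,t})_{ii}=\lambda$ and $(G_t)_{ii}=JL^2/4$ at the end of the game. Hence $\varrho\le4\lambda/(JL^2)$.

(a) The adversary simulates the rule in advance and chooses $C_{j+1}$ among the at least $3n_j/4$ coordinates not received. This requires only $n_0\le d$.

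(b) Choose $C_{j+1}$ as a uniformly random half of $C_j$. Given $C_j$, this choice is independent of the play through phase $j$. It avoids a given set of at most $n_j/4$ coordinates with probability at least
$$\prod_{i=0}^{n_j/4-1}\frac{n_j/2-i}{n_j-i}\ge3^{-n_j/4}.$$
Whatever happened before the game, the adversary therefore wins with probability at least $3^{-n_0/2}\ge2^{-n_0}\ge d^{-1/2}$.

Play $\lfloor d/n_0\rfloor\ge\sqrt d$ games in succession on disjoint coordinate sets. This takes at most $d/2$ rounds, and some game is won with probability at least $1-1/e$. The sets can all be drawn before play begins. By averaging over them, some fixed sequence wins with probability at least $1-1/e>1/2$. ∎
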